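\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\MOE}{\mathrm{MOE}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Rh}{\widehat{\mathcal{R}}_N}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Rates for Markov Operator Recovery in State Space Models\\
with Frozen and Running Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditioned State Space Model (SSM) is described, at each value of its context, by a Markov operator. Omer, Wong and Zhao showed that least squares recovers this operator with squared error $O(N^{-1/2})$ from $N$ bounded, exponentially mixing samples, provided that the context is frozen inside the recurrence. We determine the optimal rates with and without that proviso. For real-analytic adapters, which include theirs, the squared error is of order $N^{-1}$, with no logarithmic factor. The bound is uniform over contexts and over the true system, allows arbitrary overparameterization, and replaces mixing and boundedness by ergodicity and second moments. It persists when the context runs inside the recurrence. For adapters that are only Lipschitz in $d$ weights and $s$-smooth in a $p$-dimensional context, the two protocols separate. The minimax rate is $d\log N/N$ for frozen contexts. For running contexts and $n$ states it is, up to logarithms,
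\[
\min\{d,N^{1-\alpha}\}^{\frac1{2n}}\,N^{-\alpha-\frac{1-\alpha}{2n}},\qquad \alpha=\frac{2s}{2s+p}.
\]
The state dimension therefore enters the exponent, even for an adapter with two weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

State Space Models (SSMs) can be conditioned on side information by letting a trainable map, called an adapter, produce the system matrices from a context vector. The result is a Linear Parameter Varying (LPV) system. Its weights are usually far from identifiable, so the object to recover is the Markov operator, that is, the impulse response attached to each context. Data can be generated in two ways. Under the \textbf{Frozen Protocol}, each output is computed with one context held fixed over the entire past. Under the \textbf{Running Protocol}, the context changes as the state evolves, as in the usual LPV recurrence.

The main theorem of the MaRK paper of Omer, Wong and Zhao \cite[Proposition 4.1]{mark} concerns the frozen protocol. It bounds the \emph{squared} operator error of least squares by $O(N^{-1/2})$, hence the error itself by $O(N^{-1/4})$. Petreczky et al.\ \cite{petreczky} have since obtained a squared error of $O(N^{-1/2}\log N)$ for prediction error methods in linear and bilinear systems, and \cite{racz} gives generalization bounds for LPV systems. Fast rates for dependent data are due to Ziemann and Tu \cite{zt} and Ziemann et al.\ \cite{ztpm}. They control the prediction error under quantitative mixing and an assumed comparison of norms on the model class. For non-identifiable models, Watanabe \cite{watanabe} and Rynkiewicz \cite{rynk} give asymptotics at a fixed true model, developed for independent samples. Under the running protocol a small prediction error does not settle the question, because a constant context path may have probability zero. The opposite passage, from frozen to global behavior, is studied in \cite{alkhoury}.

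We address both protocols using the geometry of differences between two models. For an analytic adapter, the normalized differences lie in a compact set generated by a summable sequence. For a finitely smooth adapter, each difference is a tensor of bounded rank whose diagonal is the frozen operator, and we prove a sharp inequality for restriction to that diagonal. Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[h]
\centering
\caption{Squared Markov operator error, with $\alpha=\frac{2s}{2s+p}$ and $\gamma=\alpha+\frac{1-\alpha}{2n}$. The tilde hides powers of $\log N$.}
\label{tab:rates}
\begin{tabular}{@{}lcc@{}}
\toprule
 & \textbf{Frozen} & \textbf{Running}\\ \midrule
Proposition 4.1 of \cite{mark} (analytic) & $O(N^{-1/2})$ & not covered\\
This paper, analytic & $\Theta(N^{-1})$ & $\Theta(N^{-1})$\\
This paper, $s$-regular & $\Theta(d\log N/N)$ & $\widetilde\Theta\big(\min\{d,N^{1-\alpha}\}^{1/(2n)}N^{-\gamma}\big)$\\
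\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item \textbf{Optimal Recovery for Analytic Adapters:} For the estimator and model of \cite{mark}, we improve the error from $N^{-1/4}$ to the optimal $N^{-1/2}$, in a stronger norm and under weaker assumptions (Proposition~\ref{prop:analytic}).
\item \textbf{Recovery Without Freezing:} The same rate holds for running contexts, for instance independent ones.
\item \textbf{Minimax Rates at Finite Smoothness:} We find the dependence on $N$ and $d$ under both protocols (Propositions~\ref{prop:ls} and~\ref{prop:minimax}). The lower bounds show that the rate in (i) and (ii) does not follow from Lipschitz dependence on the weights.
\end{enumerate}

\section{The Linear Parameter Varying (LPV) Setting}\label{sec:lpv}

Let $\Theta\subset\R^d$ and $\Cc\subset\R^p$ be compact. An \emph{adapter} is a continuous map from $(\theta,c)\in\Theta\times\Cc$ to the matrices $A_\theta(c),B_\theta(c),C_\theta(c),D_\theta(c)$ of a system with $n$ states, $n_u$ inputs and $n_y$ outputs. We write $|\cdot|$ for Euclidean and Frobenius norms. As in \cite{mark}, we assume Affine Quadratic Stability: there are $P\succ0$ and $\varepsilon>0$ with $A_\theta(c)^\top PA_\theta(c)-P\preceq-\varepsilon I$ for all $\theta,c$. The change of state $x\mapsto P^{1/2}x$ preserves all input-output quantities, so we may assume that the operator norm satisfies
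\[
\|A_\theta(c)\|\le\rho\qquad\text{for some }\rho\in(0,1).
\]
The frozen Markov parameters and their running counterparts are, for $k\ge0$,
\begin{align*}
H_{\theta,k}(c)&=C_\theta(c)A_\theta(c)^kB_\theta(c),\\
G_{\theta,k}(z_0,\dots,z_k)&=C_\theta(z_0)A_\theta(z_0)\cdots A_\theta(z_{k-1})B_\theta(z_k),
\end{align*}
and $H_{\theta,-1}=G_{\theta,-1}=D_\theta$. Thus $H_{\theta,k}(c)=G_{\theta,k}(c,\dots,c)$. Given stationary contexts and inputs $(c_t,u_t)_{t\in\mathbb Z}$, the outputs are
\begin{equation}\label{eq:model}
y_t=L_tg_{\theta_\star}+\xi_t,\qquad L_tg:=\sum_{k\ge-1}g_k(w_{t,k})\,u_{t-k-1},\qquad t=1,\dots,N,
\end{equation}
with $\theta_\star\in\Theta$. The frozen protocol has $g_\theta=H_\theta$ and $w_{t,k}=c_t$, which is the observation model of \cite{mark}. The running protocol has $g_\theta=G_\theta$, $w_{t,-1}=c_t$ and $w_{t,k}=(c_t,\dots,c_{t-k})$ for $k\ge0$. It describes the steady state of
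\[
x_t=A(c_t)x_{t-1}+B(c_t)u_{t-1},\qquad y_t=C(c_t)x_t+D(c_t)u_t+\xi_t .
\]
In both cases the target is the frozen operator. The loss is the Markov Operator Error of \cite{mark},
\[
\MOE^2(\widehat H)=\int\sum_{k\ge-1}|\widehat H_k(c)-H_{\theta_\star,k}(c)|^2\,\mu(dc),
\]
where $\mu$ is the law of $c_0$. We abbreviate $\MOE(H_\theta)$ to $\MOE(\theta)$.

\subsection{Reduction to Finitely Many Lags}

We will use the following quantitative form of a classical consequence of the Cayley--Hamilton theorem.

\begin{proposition}[The first $2n$ lags]\label{prop:lags}
For any $\theta,\theta',c$, the differences $\Delta_k=H_{\theta,k}(c)-H_{\theta',k}(c)$ satisfy
\[
\sum_{k\ge0}|\Delta_k|\le\Big(\frac{1+\rho}{1-\rho}\Big)^{2n}\sum_{k=0}^{2n-1}|\Delta_k| .
\]
\end{proposition}

\begin{proof}
Write $f(z)=\det(I-zA_\theta(c))\det(I-zA_{\theta'}(c))=\prod_{i=1}^{2n}(1-\lambda_iz)$, where $|\lambda_i|\le\rho$. By Cramer's rule, $f(z)\sum_k\Delta_kz^k$ is a polynomial of degree below $2n$. Its coefficients therefore involve only $\Delta_0,\dots,\Delta_{2n-1}$. The $\ell^1$ norm of the coefficients of a series is submultiplicative. It is at most $(1+\rho)^{2n}$ for $f$ and at most $(1-\rho)^{-2n}$ for $1/f$.
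\end{proof}

\noindent\textbf{Remark (A Cyclic System).} Given scalar functions $\psi,\chi$ of the context, set
\begin{equation}\label{eq:cyclic}
Ae_i=\psi e_{i+1}\ \ (i<n),\qquad Ae_n=\chi e_1,\qquad B=\psi e_1,\qquad C=e_n^\top,\qquad D=0 .
\end{equation}
Then $G_k=0$ unless $k=n-1+jn$ with $j\ge0$. In that case $G_k$ is a product with one factor for each of its $k+1$ arguments. Exactly $j$ factors are $\chi$ and the others are $\psi$. So $\chi$ first appears at lag $2n-1$, where $H_{2n-1}=\psi^{2n-1}\chi$. Running data reveal $\chi$ only after $2n$ consecutive visits to $\{\psi\ne0\}$. This is the origin of the factor $2n$ in our rates.

\section{Method}\label{sec:method}

\subsection{Data Assumptions}

Let $S_k$ be the support of $w_{0,k}$ and put $r=(1+\rho)/2$. Let $X$ be the Banach space of sequences $g=(g_k)_{k\ge-1}$ of continuous functions $g_k:S_k\to\R^{n_y\times n_u}$ with finite norm $\|g\|_X=\sup_kr^{-(k+1)}\sup_{S_k}|g_k|$. It contains every $g_\theta$, and
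\begin{equation}\label{eq:envelope}
|L_tg|\le U_t\|g\|_X,\qquad U_t:=\sum_{j\ge0}r^j|u_{t-j}| .
\end{equation}
Call $(v_t)_{t=1}^N$ \emph{adapted} if each $v_t\in\R^{n_y}$ is a function of $(c_i,u_i)_{i\le t}$. Our basic assumptions are these.
\begin{enumerate}[label=(A\arabic*)]
\item The process $(c_t,u_t)$ is stationary and ergodic, and $\E|u_0|^2<\infty$.
\item For all adapted $(v_t)$, $\E\big(\sum_t\langle\xi_t,v_t\rangle\big)^2\le\sigma^2\sum_t\E|v_t|^2$.
\item If $g\in X$ and $L_0g=0$ almost surely, then $g=0$.
\end{enumerate}
Each has a stronger, quantitative version.
\begin{enumerate}[label=(B\arabic*)]
\item The process $(c_t,u_t)$ is stationary with $\beta$-mixing coefficients $\beta(\ell)\le b_0e^{-a_0\ell}$, and $|u_t|\le R$.
\item (A2) holds with $\sigma>0$, and $\E\exp\sum_t\big(\langle\xi_t,v_t\rangle-\sigma^2|v_t|^2/2\big)\le1$ for all adapted $(v_t)$.
\item For some $\kappa>0$ and all $g\in X$, $\E|L_0g|^2\ge\kappa\sum_k\E|g_k(w_{0,k})|^2$.
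\end{enumerate}
Martingale difference noise satisfies (A2) if its conditional covariance is bounded, and (B2) if it is conditionally sub-Gaussian. Centered stationary noise with summable autocovariances satisfies (A2) if it is independent of the contexts and inputs. The hypotheses of \cite{mark} give (B1), (A2) and (B3); see Appendix~\ref{app:scope}.

Minimax rates are stated for the \emph{white design}. It consists of three independent i.i.d.\ sequences: $c_t$ uniform on $[0,1]^p$, $u_t$ uniform on $\{\pm1\}^{n_u}$, and $\xi_t\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. It satisfies (B1)--(B3), with equality in (B3) for $\kappa=1$.

\subsection{Adapter Classes}

\noindent\textbf{Analytic Adapters:} The entries are real-analytic on a neighborhood of $\Theta\times\Cc$. This covers the compositions of affine maps and $\tanh$ for which the theorem of \cite{mark} is proved. It also covers their Hypernet, Chebyshev and DCT kernels with $\tanh$, softplus or SiLU activations.

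\medskip\noindent\textbf{$s$-Regular Adapters:} Fix $s>0$ and $M\ge1$, and let $\Cc=[0,1]^p$. The set $\Theta$ lies in the unit ball of some norm on $\R^d$. Each entry is $M$-Lipschitz in $\theta$ for that norm, and has $C^s$ norm at most $M$ in $c$. The $C^s$ norm is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the H\"older seminorms, with exponent $s-\lceil s\rceil+1$, of those of top order. We set
\[
\alpha=\frac{2s}{2s+p},\qquad \gamma=\alpha+\frac{1-\alpha}{2n}=\frac{4ns+p}{2n(2s+p)} .
\]

\subsection{Training Objective}

The least-squares estimator $\hat\theta$ is any measurable minimizer over $\Theta$ of $\Rh(\theta)=N^{-1}\sum_t|y_t-L_tg_\theta|^2$. Write $\|g\|_N^2=N^{-1}\sum_t|L_tg|^2$. If $\Rh(\theta)\le\Rh(\theta_\star)$, then $\Delta=g_\theta-g_{\theta_\star}$ satisfies the basic inequality
\begin{equation}\label{eq:basic}
\|\Delta\|_N^2\le\frac2N\sum_{t=1}^N\langle\xi_t,L_t\Delta\rangle .
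\end{equation}

\subsection{A Pilot-Constrained Estimator}\label{subsec:pilot}

To reach the optimal dependence on $d$ for running contexts in the white design, we constrain least squares with a sparse-grid pilot in the style of Smolyak \cite{smolyak}. Let $P_j(c,z)$ be the kernel of the orthogonal projection of $L^2([0,1]^p)$ onto the functions that are polynomials of degree below $\lceil s\rceil$ on each dyadic cube of side $2^{-j}$. Put $Q_0=P_0$, $Q_j=P_j-P_{j-1}$ and $J_N=\lfloor\log_2N/(2s+p)\rfloor$. For $-1\le k\le2n-1$ and $q=\max(k,0)+1$, define
\[
W_q(c;z_1,\dots,z_q)=\sum_{j_1+\dots+j_q\le J_N}\ \prod_{i=1}^qQ_{j_i}(c,z_i),\qquad
\check H_k(c)=\frac1N\sum_{t=1}^NW_q(c;w_{t,k})\,y_tu_{t-k-1}^\top .
\]
Let $\tau_N=N^{-\alpha/2}(\log N)^{K_0}$, with $K_0$ from Lemma~\ref{lem:pilot}. The estimator $\tilde\theta$ minimizes $\Rh$ subject to
\begin{equation}\label{eq:constraint}
\max_{-1\le k\le2n-1}\ \sup_c|H_{\theta,k}(c)-\check H_k(c)|\le\tau_N .
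\end{equation}
If no $\theta$ is feasible, $\tilde\theta$ is an arbitrary point of $\Theta$.

\section{Results and Analysis}\label{sec:results}

\subsection{Analytic LPV Identification}

Under the frozen protocol, let $\Cc_\circ$ be the support of $\mu$. Under the running protocol, let $\Cc_\circ=\{c:(c,\dots,c)\in S_{2n-1}\}$, the set of points near which the context can stay for $2n$ steps. Under either protocol, if $\Cc$ is connected and $S_{2n-1}$ has positive Lebesgue measure, enlarge $\Cc_\circ$ to all of $\Cc$. Define
\[
\Err(\theta)=\sup_{c\in\Cc_\circ}\sum_{k\ge-1}|H_{\theta,k}(c)-H_{\theta_\star,k}(c)| .
\]
We have $\MOE\le\Err$ whenever $\mu(\Cc_\circ)=1$. This always holds for frozen contexts, and it holds for i.i.d.\ running contexts.

\begin{proposition}[Optimal Operator Recovery]\label{prop:analytic}
Consider an analytic adapter under either protocol, and assume (A1)--(A3). There are a constant $K$ and events $\Ec_N$ with $\Pp(\Ec_N)\to1$ for which the following statements hold for every $\theta_\star\in\Theta$. The constant and the events are determined by the adapter and the process $(c_t,u_t)$.
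\begin{enumerate}[label=(\roman*)]
\item $\E[\Err(\hat\theta)^2\one_{\Ec_N}]\le K\sigma^2/N$.
\item Under (B2), $\Err(\hat\theta)^2\le K\sigma^2\log(2/\delta)/N$ with probability at least $\Pp(\Ec_N)-\delta$, for any $\delta\in(0,1)$.
\item Under (B1), $\Pp(\Ec_N^c)\le Ke^{-\sqrt N/K}$. Hence $\sup_{\theta_\star}\E\,\Err(\hat\theta)^2=O(1/N)$.
\end{enumerate}
Conversely, suppose that the noise is i.i.d.\ $\mathcal N(0,\sigma^2I)$, $\sigma>0$, and independent of $(c_t,u_t)$. Suppose also that $\Theta$ contains a segment whose endpoints are at positive $\MOE$ distance. Then
\[
\liminf_{N\to\infty}N\inf_{\widehat H}\sup_{\theta_\star}\E\,\MOE^2(\widehat H)>0 .
\]
\end{proposition}

\begin{proof}[Proof sketch]
Division of power series writes every difference $\Delta=g_\theta-g_{\theta'}$ as $\sum_ja_j\varphi_j$, with $|a_j|\le\|\Delta\|_X$ and one fixed summable sequence $(\varphi_j)$. The normalized differences thus lie in a compact set. By (A3) and the ergodic theorem, the left side of \eqref{eq:basic} is eventually at least a constant times $\|\Delta\|_X^2$. By summability, the right side is of order $\|\Delta\|_X\sigma/\sqrt N$. The complete proof is in Appendix~\ref{app:analytic}.
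\end{proof}

\noindent\textbf{Analysis of the Rate.} Part (iii) applies under the hypotheses of \cite{mark} and doubles the exponent obtained there. The map $\theta\mapsto H_\theta$ need not be injective and its Jacobian may drop rank. The bound is uniform near non-minimal systems and near redundant hidden units. When $\Cc_\circ=\Cc$, it also covers contexts that the data never approach. The length $2n$ in the definition of $\Cc_\circ$ cannot be shortened. Indeed, take \eqref{eq:cyclic} with $\Cc=\{0,1\}$, $\Theta=[0,1]$, $\psi=c/2$ and $\chi=\theta c/2$. If runs of ones have length at most $2n-1$, the running data do not depend on $\theta$, although $H_{\theta,2n-1}(1)=4^{-n}\theta$.

\subsection{Identification at Finite Smoothness}

For $s$-regular adapters, $K$ and the constants in $\lesssim$ and $\asymp$ depend only on $n,n_u,n_y,p,s,M,\rho$ and the constants of (B1)--(B3). They do not depend on $d$, $N$, $\delta$ or the particular adapter.

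\begin{proposition}[Least Squares with Uniform Constants]\label{prop:ls}
Consider an $s$-regular adapter and assume (B1)--(B3). For $N\ge2$ and $\delta\in(0,1/2]$, put
\[
\epsilon^2=\frac{(d+\log(1/\delta))\log(N/\delta)}{N}.
\]
With probability at least $1-\delta$:
\begin{enumerate}[label=(\roman*)]
\item under the frozen protocol, $\MOE^2(\hat\theta)\lesssim\epsilon^2$;
\item under the running protocol, if $w_{0,2n-1}$ has a density between $1/M$ and $M$ on $\Cc^{2n}$, then $\MOE^2(\hat\theta)\lesssim\epsilon^{2\gamma}$.
\end{enumerate}
\end{proposition}

The \emph{minimax risk} of an adapter is $\inf_{\widehat H}\sup_{\theta_\star}\E\,\MOE^2(\widehat H)$, where the estimator knows the adapter. Let $\mathfrak M(N,d)$ be its supremum over $s$-regular adapters with $d$ weights, in the white design.

\begin{proposition}[Minimax Rates]\label{prop:minimax}\leavevmode
\begin{enumerate}[label=(\roman*)]
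\item Under the frozen protocol, $\mathfrak M(N,d)\asymp d\log N/N$ for $d\ge2$ and $N\ge(Kd)^K$. The lower bound holds for an adapter that does not depend on $N$.
\item Under the running protocol, for all $d\ge1$ and $N\ge2$,
\[
\varrho(N,d)\lesssim\mathfrak M(N,d)\lesssim\varrho(N,d)(\log N)^K,\qquad
\varrho(N,d):=\min\{d,N^{1-\alpha}\}^{\frac1{2n}}N^{-\gamma}.
\]
The upper bound is attained by $\tilde\theta$.
\item There is an $s$-regular adapter with $d=2$, whose recurrence matrix is diagonal with diagonal entries in $(0,1)$, and whose minimax risk under the running protocol is $\gtrsim N^{-\gamma}$ for every $N$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch for both propositions]
An entry $h$ of $G_{\theta,k}-G_{\theta_\star,k}$, for $k<2n$, is a tensor of bounded rank in $q\le2n$ contexts. Its diagonal $h^\circ$ satisfies $\|h^\circ\|_2\lesssim\|h\|_2^{1/q}\|h^\circ\|_\infty^{1-1/q}$. Least squares gives $\|h\|_2\lesssim\epsilon$. Smoothness then gives $\|h^\circ\|_\infty\lesssim\epsilon^\alpha$, whereas the pilot gives $\|h^\circ\|_\infty\le2\tau_N$ for every $d$. The lower bound in (ii) uses \eqref{eq:cyclic}, with $\psi$ a single bump and $\chi$ a sum of smaller bumps inside it. Complete proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.
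\end{proof}

\noindent\textbf{Analysis of the Exponent.} For $d\le N^{1-\alpha}$ we have $\varrho=(d/N)^{1/(2n)}(N^{-\alpha})^{1-1/(2n)}$. The running rate is thus a geometric mean of the parametric and nonparametric rates, in which the parametric rate has weight only $1/(2n)$. For larger $d$ it equals $N^{-\alpha}$, however many weights the adapter has. With a scalar context and Lipschitz entries, $\alpha=2/3$ and $\gamma=2/3+1/(6n)$. For fixed $d$, ordinary least squares is optimal up to a factor $(\log N)^\gamma$.

\section{Conclusion}

For analytic adapters, least squares recovers the Markov operator with error of order $N^{-1/2}$. This needs neither a frozen context, nor a mixing rate, nor identifiable weights. At finite smoothness the protocol matters. Frozen contexts cost one logarithm, while running contexts lower the exponent of the squared error from $1$ to $\gamma$. Appendix~\ref{app:limits} describes what remains open.

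\appendix

\section{Discussions}

\subsection{Scope of Contribution}\label{app:scope}

\noindent\textbf{Comparison of assumptions.} Appendix B.2 of \cite{mark} assumes (B1), and assumes (B3) for the frozen protocol. Its noise is centered, bounded, exponentially mixing and independent of the inputs. We read the inputs as including the contexts, in line with the excess-risk identity used there. Such noise has summable autocovariances, so (A2) holds. We do not need the bounded-density assumption of that paper.

Assumption (A3) is strictly weaker than (B3). Suppose that the inputs are centered and independent of the contexts, with a spectral density that is positive definite on a set of positive measure. Given the contexts, $L_0g=0$ forces the analytic function $\omega\mapsto\sum_kg_k(w_{0,k})e^{-\mathrm i(k+1)\omega}$ to vanish on that set, and so identically. Thus (A3) admits band-limited inputs, for which (B3) fails.

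\medskip\noindent\textbf{Borrowed ideas.} Lemma~\ref{lem:division} is the Grauert--Hironaka division argument \cite{grauert}, run with coefficients in a Banach space. Using an ideal of coefficients to obtain inequalities that are uniform over an analytic family goes back to Bautin; see \cite{fy}. Watanabe \cite{watanabe} controls normalized likelihood ratios by resolution of singularities, and C\^arstea \cite{carstea} uses Noetherianity in analytic inverse problems. Lemmas~\ref{lem:isometry} and~\ref{lem:prediction} use standard coupling and the offset method of \cite{lrs,zt}. Proposition~\ref{prop:ls}(i) is accordingly a bound of a known type. Our contributions are Proposition~\ref{prop:analytic}, Proposition~\ref{prop:ls}(ii) and Proposition~\ref{prop:minimax}.

\subsection{Limitations and Future Directions}\label{app:limits}

The constant in Proposition~\ref{prop:analytic} comes from compactness. Unlike the constant of \cite{mark}, it is not explicit. The constants of Propositions~\ref{prop:ls} and~\ref{prop:minimax} are uniform over adapters, but for running contexts they grow quickly with $n$. Our logarithmic dependence on $1/\delta$ uses (B2). Proposition~\ref{prop:minimax}(ii) concerns the white design and leaves the power of the logarithm open. We do not know whether unconstrained least squares attains the factor $d^{1/(2n)}$. Finally, as in \cite{mark}, the model is well specified, the predictor has access to the past contexts and inputs, and the empirical risk is minimized globally.

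\section{Proofs}

We first treat analytic adapters, then prove the upper bounds at finite smoothness, and end with the lower bounds. The value of $K$ may change from line to line.

\subsection{Proof of Optimal Operator Recovery (Proposition~\ref{prop:analytic})}\label{app:analytic}

A map into a Banach space is called analytic if, near each point of its domain, it is the sum of an absolutely convergent power series.

\begin{lemma}[Summable directions]\label{lem:division}
Let $Z$ be a real Banach space, $\Omega\subset\R^m$ compact and $F:\Omega\to Z$ analytic. There are $\varphi_j\in Z$ with $\sum_j\|\varphi_j\|<\infty$ such that, for every $x\in\Omega$,
\[
F(x)=\sum_ja_j\varphi_j\qquad\text{for some reals }|a_j|\le\|F(x)\| .
\]
Consequently the vectors $F(x)/\|F(x)\|$ with $F(x)\ne0$ lie in a compact subset $\Kc$ of the unit sphere. Moreover, for each injective bounded linear map $T$ on $Z$ there is $K_T$ with $\|F(x)\|\le K_T\|TF(x)\|$ on $\Omega$.
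\end{lemma}

\begin{proof}
It suffices to obtain the representation near one point, say $0$, since we may then concatenate the sequences belonging to a finite cover of $\Omega$.

Fix $\omega_1,\dots,\omega_m>0$, linearly independent over $\mathbb Q$, and give $\nu\in\mathbb N_0^m$ the weight $[\nu]=\sum_i\omega_i\nu_i$. Every nonzero scalar power series has a unique exponent of least weight, its \emph{leading exponent}. In the ring of convergent real power series, let $\mathcal I$ be the ideal generated by the series $\ell\circ F$, $\ell\in Z^*$. If $\mathcal I=0$, then $F=0$ near $0$. Otherwise we use Dickson's lemma: every subset of $\mathbb N_0^m$ has finitely many coordinatewise minimal elements. It gives finitely many $f_i=x^{\nu_i}+f_i'\in\mathcal I$, with all exponents of $f_i'$ heavier than $\nu_i$, such that every nonzero element of $\mathcal I$ has its leading exponent in $E=\bigcup_i(\nu_i+\mathbb N_0^m)$. Each $f_i$ is a finite combination of generators with convergent coefficients, so
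\begin{equation}\label{eq:fi}
|f_i(x)|\le K\|F(x)\|\quad\text{near }0 .
\end{equation}

For scalar or $Z$-valued series, use the submultiplicative norm $\|\sum_\nu v_\nu x^\nu\|_\tau=\sum_\nu\|v_\nu\|\tau^{[\nu]}$. By dominated convergence, we can fix $\tau>0$ so small that $\|F\|_\tau<\infty$ and $\|f_i'\|_\tau\le\tau^{[\nu_i]}/2$ for all $i$. Let $V$ be any $Z$-valued series of finite norm. Assign each of its monomials with exponent in $E$ to one $x^{\nu_i}$ that divides it. This gives $V=\sum_ix^{\nu_i}V_i+V_0$, where $V_0$ has no exponent in $E$ and
\[
\|V\|_\tau=\sum_i\tau^{[\nu_i]}\|V_i\|_\tau+\|V_0\|_\tau .
\]
Hence $V=\sum_if_iV_i+V_0+V'$, where $V'=-\sum_if_i'V_i$ satisfies $\|V'\|_\tau\le\|V\|_\tau/2$. Iterating from $V=F$ and summing the geometric series, we obtain
\[
F=\sum_if_i\Psi_i+\Psi_0,
\]
where all series have finite norm and $\Psi_0$ has no exponent in $E$. For $\ell\in Z^*$, the series $\ell\circ\Psi_0=\ell\circ F-\sum_if_i\,(\ell\circ\Psi_i)$ lies in $\mathcal I$ and has no exponent in $E$. It is therefore zero. By the Hahn--Banach theorem, $\Psi_0=0$.

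Write $\Psi_i=\sum_\nu\Psi_{i,\nu}x^\nu$ and set $\varphi_{i,\nu}=K\tau^{[\nu]}\Psi_{i,\nu}$, with $K$ from \eqref{eq:fi}. This family is summable. Near $0$ we have $|x^\nu|\le\tau^{[\nu]}$ for all $\nu$. The coefficients $a_{i,\nu}=f_i(x)x^\nu/(K\tau^{[\nu]})$ then give the representation.

The set $\{\sum_ja_j\varphi_j:|a_j|\le1\}$ is compact, being a continuous image of $[-1,1]^{\mathbb N}$. Let $\Kc$ be its intersection with the unit sphere. The continuous function $\|T\cdot\|$ does not vanish on $\Kc$, so it is bounded below there by a positive constant.
\end{proof}

\begin{lemma}[Analytic kernels]\label{lem:analytic}
For an analytic adapter and either protocol, $\theta\mapsto g_\theta$ is analytic into $X$. Moreover, $\Err(\theta)\le K\|g_\theta-g_{\theta_\star}\|_X$ for all $\theta,\theta_\star\in\Theta$.
\end{lemma}

\begin{proof}
For small $\eta>0$, the adapter extends to a bounded holomorphic map on the complex $\eta$-neighborhood of $\Theta\times\Cc$ in the maximum norm, and $\|A\|\le r$ there. Let $\mathcal V$ be the complex $\eta$-neighborhood of $\Cc$. Define a real Banach space $Y$ in the same way as $X$, but with $g_k$ a bounded holomorphic function on the appropriate power of $\mathcal V$, real at real points. On the complex neighborhood, $|g_{\theta,k}|\le Kr^{k+1}$. By Cauchy's estimates, the $\nu$th Taylor coefficient of $\theta\mapsto g_\theta$ at a point of $\Theta$ has $Y$-norm at most $K\eta^{-(\nu_1+\dots+\nu_d)}$. The map is thus analytic into $Y$, and by restriction into $X$.

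By Proposition~\ref{prop:lags}, it remains to bound $|H_{\theta,k}(c)-H_{\theta_\star,k}(c)|$ for $k\le2n-1$ and $c\in\Cc_\circ$. Suppose first that $\Cc_\circ$ has not been enlarged. Then the constant window at $c$ lies in $S_k$ for each such $k$, so the difference is at most $\|g_\theta-g_{\theta_\star}\|_X$.

Suppose instead that $\Cc$ is connected and $S_{2n-1}$ has positive measure. Then $\mathcal V$ is connected, and by Fubini's theorem $S_k$ has positive measure for all $k\le2n-1$. A holomorphic function on a connected domain is zero if it vanishes on a set of real points of positive measure. So restriction to $X$ is injective on the subspace $Y_0=\{g\in Y:g_k=0\text{ for }k\ge2n\}$. Apply Lemma~\ref{lem:division} to the truncation $F(\theta,\theta')\in Y_0$ of $g_\theta-g_{\theta'}$. It gives $\|F(\theta,\theta')\|_Y\le K\|g_\theta-g_{\theta'}\|_X$, which bounds the required differences on all of $\Cc$.
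\end{proof}

The next lemma is needed only under (B1).

\begin{lemma}[Lower isometry under mixing]\label{lem:isometry}
Assume (B1). Let $\mathcal G$ be a subset of the unit ball of $X$ that has a $2^{-j-3}$-net of size $\mathcal N_j$ for each $j\ge1$. Let $J,\ell\ge1$ be integers and $x\ge0$. With probability at least $1-Nb_0e^{-a_0\ell}-e^{-x}$, every $g\in\mathcal G$ satisfies
\[
\E|L_0g|^2\le48\|g\|_N^2+K\Big(4^{-J}+\frac{\ell+J}N\sum_{j=1}^J4^{-j}(x+j+\log\mathcal N_j)\Big),
\]
where $K$ depends only on $R$ and $\rho$.
\end{lemma}

\begin{proof}
Rescale the inputs so that $R=1-r$. Then $U_t\le1$. Let $h$ be the least integer with $r^h\le2^{-J-3}$, so that $h\le KJ$, and put $b=h+\ell$. Let $L_t^h$ keep only the terms of $L_t$ with $k+1<h$. Then $|L_tg-L_t^hg|\le2^{-J-3}$ on $\mathcal G$, and $L_t^hg$ is a function of $V_t=(c_{t-i},u_{t-i})_{0\le i<h}$.

Berbee's coupling \cite{berbee} replaces a sequence of random vectors by an independent one with the same marginals. Each term is changed with probability at most its $\beta$-coefficient with respect to the preceding terms. Apply it within each residue class of $t$ modulo $b$. The resulting $V_1^*,\dots,V_N^*$ all agree with the $V_t$ outside an event of probability $N\beta(\ell)$. Let $I$ be an indicator function with $\E I(V_0)=\pi$. H\"older's inequality over the $b$ classes gives
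\[
\E\exp\Big(-\frac1b\sum_tI(V_t^*)\Big)\le\big(1-(1-e^{-1})\pi\big)^{N/b}\le e^{-N\pi/(2b)} .
\]
So, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:indicator}
\pi\le\frac2N\sum_tI(V_t^*)+\frac{2by}N .
\end{equation}
For each $j\le J$ and each $g'$ in the $j$th net, use \eqref{eq:indicator} with $I(V_t)=\one\{|L_t^hg'|>\frac34 2^{-j}\}$ and $y=y_j:=x+j+\log\mathcal N_j$. The total failure probability is at most $e^{-x}$. If $g'$ is the net point of $g$, then $|L_tg-L_t^hg'|\le2^{-j-2}$. On the good event we therefore have, for all $g\in\mathcal G$ and $j\le J$,
\[
\Pp(|L_0g|>2^{-j})\le\frac2N\sum_t\one\{|L_tg|>2^{-j-1}\}+\frac{2by_j}N .
\]
Multiply by $4^{1-j}$ and sum over $j$. The claim follows because, for $z\in[0,1]$,
\[
z^2\le4^{-J}+\sum_{j=1}^J4^{1-j}\one\{z>2^{-j}\},\qquad\sum_{j\ge1}4^{-j}\one\{z>2^{-j-1}\}\le6z^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}(i)--(iii)]
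Apply Lemma~\ref{lem:division} to $F(\theta,\theta')=g_\theta-g_{\theta'}\in X$ on $\Theta^2$, obtaining $(\varphi_j)$ and $\Kc$. If $\Kc$ is empty, then $F=0$, and $\Err=0$ by Lemma~\ref{lem:analytic}. Otherwise put
\[
\lambda=\min_{g\in\Kc}\E|L_0g|^2,\qquad\lambda_N=\min_{g\in\Kc}\|g\|_N^2 .
\]
By (A1), $\E U_0^2<\infty$. By \eqref{eq:envelope}, $\big||L_tg|^2-|L_tg'|^2\big|\le2U_t^2\|g-g'\|_X$ on $\Kc$. The minima are therefore attained, and $\lambda>0$ by (A3). The ergodic theorem, applied to $U_t^2$ and to the points of finer and finer finite nets of $\Kc$, gives $\lambda_N\to\lambda$ almost surely. Set $\bar U=R^2/(1-r)^2$ under (B1), and $\bar U=1+\E U_0^2$ otherwise. The events
\[
\Ec_N=\Big\{\lambda_N\ge\lambda/100,\ \ \sum_{t=1}^NU_t^2\le N\bar U\Big\}
\]
satisfy $\Pp(\Ec_N)\to1$.

Let $\Delta=g_{\hat\theta}-g_{\theta_\star}$ and $Z_j=\sum_t\langle\xi_t,L_t\varphi_j\rangle$. Inserting the representation of $\Delta$ into \eqref{eq:basic} yields $\lambda_N\|\Delta\|_X^2\le2N^{-1}\|\Delta\|_X\sum_j|Z_j|$. By Lemma~\ref{lem:analytic},
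\begin{equation}\label{eq:err}
\Err(\hat\theta)\le\frac KN\sum_j|Z_j|\qquad\text{on }\Ec_N .
\end{equation}
Assumption (A2) gives $\|Z_j\|_{L^2}\le\sigma\sqrt{N\bar U}\,\|\varphi_j\|_X$. Minkowski's inequality now proves (i).

For (ii), let $Z_j'=\sum_t\langle\xi_t,v_t\rangle$ with $v_t=L_t\varphi_j\,\one\{\sum_{i=1}^tU_i^2\le N\bar U\}$. Then $Z_j'=Z_j$ on $\Ec_N$, and always $\sum_t|v_t|^2\le N\bar U\|\varphi_j\|_X^2$. By (B2), applied to multiples of $(v_t)$, the variable $Z_j'$ is sub-Gaussian with variance proxy $\sigma^2N\bar U\|\varphi_j\|_X^2$. Hence $\big\|\sum_j|Z_j'|\big\|_{L^m}\le K\sigma\sqrt{mN}$ for all $m\ge2$. Apply Markov's inequality with $m=\max\{2,\log(1/\delta)\}$ and use \eqref{eq:err}.

For (iii), the second condition in $\Ec_N$ holds automatically. Apply Lemma~\ref{lem:isometry} to $\mathcal G=\Kc$. Fix $J$ with $K4^{-J}\le\lambda/4$, and take $x=\eta\sqrt N$ and $\ell=\lceil\eta\sqrt N\rceil$. For a small fixed $\eta>0$ and all large $N$, the whole remainder is at most $\lambda/2$. Then $\lambda_N\ge\lambda/96$ outside an event of probability $Nb_0e^{-a_0\eta\sqrt N}+e^{-\eta\sqrt N}$. Enlarging $K$ covers the remaining values of $N$. Since $\Err$ is uniformly bounded, the bound in expectation follows from (i).
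\end{proof}

The converse part of the proposition is proved in Appendix~\ref{app:lower}.

\subsection{Proof of the Upper Bounds (Propositions~\ref{prop:ls} and~\ref{prop:minimax})}\label{app:upper}

\begin{lemma}[Error on the observed windows]\label{lem:prediction}
In the setting of Proposition~\ref{prop:ls}, under either protocol, the following holds with probability at least $1-\delta$. For every $\theta$ with $\Rh(\theta)\le\Rh(\theta_\star)$, the difference $\Delta=g_\theta-g_{\theta_\star}$ satisfies $\sum_k\E|\Delta_k(w_{0,k})|^2\lesssim\epsilon^2$. Here the expectation treats $\theta$ as fixed.
\end{lemma}

\begin{proof}
Telescoping gives $|g_{\theta,k}-g_{\theta',k}|\lesssim(k+2)\rho^{k}\|\theta-\theta'\|$. Since $\rho<r$, the map $\theta\mapsto g_\theta$ is $K$-Lipschitz into $X$. For $\eta\le1$, the set $\Theta$ contains an $\eta$-net of size at most $(3/\eta)^d$.

Put $\Gamma(g)=4N^{-1}\sum_t\langle\xi_t,L_tg\rangle-\|g\|_N^2$. Then \eqref{eq:basic} gives $\|\Delta\|_N^2\le\Gamma(\Delta)$. For fixed $g$, (B2) with $v_t=L_tg/(2\sigma^2)$ gives $\E\exp(N\Gamma(g)/(8\sigma^2))\le1$. So, with probability at least $1-\delta/4$, all points $\theta$ of a $(\delta/N)$-net satisfy
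\[
\Gamma(g_\theta-g_{\theta_\star})\le\frac{8\sigma^2}N\Big(d\log\frac{3N}\delta+\log\frac4\delta\Big).
\]
By (A2), $\E|\xi_t|^2\le n_y\sigma^2$. Hence $N^{-1}\sum_t|\xi_t|\lesssim1/\delta$ with probability at least $1-\delta/4$. On that event $\theta\mapsto\Gamma(g_\theta-g_{\theta_\star})$ is $(K/\delta)$-Lipschitz, so passing from the net to $\Theta$ costs $K/N$. Thus $\|\Delta\|_N^2\lesssim\epsilon^2$.

Now apply Lemma~\ref{lem:isometry} to a constant multiple of $\{g_\theta-g_{\theta_\star}:\theta\in\Theta\}$, for which $\log\mathcal N_j\lesssim dj$. Take $J=\lceil\log_2N\rceil$, $x=\log(4/\delta)$, and $\ell\asymp\log(N/\delta)$ such that $Nb_0e^{-a_0\ell}\le\delta/4$. This gives $\E|L_0\Delta|^2\lesssim\epsilon^2$, and (B3) finishes the proof.
\end{proof}

Below, $\|\cdot\|_2$ is the $L^2$ norm for Lebesgue measure.

\begin{lemma}[Restriction to the diagonal]\label{lem:diagonal}
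Let $\phi_1,\dots,\phi_m$ be functions on $[0,1]^p$ with $C^s$ norm at most $M'$. Let
\[
h(z_1,\dots,z_q)=\sum_{\mathbf j\in\{1,\dots,m\}^q}T_{\mathbf j}\prod_{i=1}^q\phi_{j_i}(z_i),\qquad\sum_{\mathbf j}T_{\mathbf j}^2\le M'^2,
\]
and put $h^\circ(c)=h(c,\dots,c)$. Then
\begin{equation}\label{eq:diag}
\|h^\circ\|_2^2\le m\,\|h\|_2^{2/q}\,\|h^\circ\|_\infty^{2-2/q},\qquad
\|h^\circ\|_\infty\le K\|h\|_2^\alpha,
\end{equation}
where $K$ depends only on $m,q,p,s,M'$.
\end{lemma}

\begin{proof}
An orthogonal transformation of the vector $(\phi_j)$ diagonalizes its Gram matrix. It preserves $\sum_{\mathbf j}T_{\mathbf j}^2$ and leaves the $C^s$ norms at most $M''=\sqrt m\,M'$. We may thus assume that the $\phi_j$ are orthogonal, with norms $\lambda_j$. We discard those with $\lambda_j=0$, which vanish identically. With $\lambda_{\mathbf j}=\prod_i\lambda_{j_i}$, we have $\|h\|_2^2=\sum_{\mathbf j}T_{\mathbf j}^2\lambda_{\mathbf j}^2$. By the Cauchy--Schwarz inequality,
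\[
|h^\circ(c)|^2\le\|h\|_2^2\,\Lambda(c)^q,\qquad\Lambda:=\sum_j\phi_j^2/\lambda_j^2,\qquad\int\Lambda\le m .
\]
Hence $|h^\circ(c)|^2\le\|h\|_2^{2/q}\Lambda(c)\|h^\circ\|_\infty^{2-2/q}$. Integration gives the first inequality.

On any subcube of side $w\le1$, the function $\phi_j$ is within $Kw^s$ of a Taylor polynomial of degree below $\lceil s\rceil$. Norms on such polynomials are equivalent, so scaling gives $\|\phi_j\|_\infty\le K(w^{-p/2}\lambda_j+w^s)$. Choosing $w=(\lambda_j/M'')^{2/(2s+p)}\le1$ yields $\|\phi_j\|_\infty\le K\lambda_j^\alpha$. Therefore
\[
\|h^\circ\|_\infty\le K\sum_{\mathbf j}|T_{\mathbf j}|^{1-\alpha}\big(|T_{\mathbf j}|\lambda_{\mathbf j}\big)^\alpha\le K\|h\|_2^\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Part (i) is Lemma~\ref{lem:prediction}. For (ii), let $h$ be an entry of $G_{\hat\theta,k}-G_{\theta_\star,k}$ with $k\le2n-1$. It has the form required by Lemma~\ref{lem:diagonal}, with $q=\max(k,0)+1\le2n$. Indeed, take for $(\phi_j)$ the entries of $A,B,D,CA,CB$ at the two parameter values. Then $m,M'\lesssim1$. Lemma~\ref{lem:prediction} and the lower bound on the density give $\|h\|_2\lesssim\epsilon$, and trivially $\|h\|_2\lesssim1$. By \eqref{eq:diag},
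\[
\|h^\circ\|_2^2\lesssim\|h\|_2^{2(\alpha+(1-\alpha)/q)}\lesssim\epsilon^{2\gamma}.
\]
The function $h^\circ$ is the corresponding entry of $H_{\hat\theta,k}-H_{\theta_\star,k}$. Proposition~\ref{prop:lags} and the upper bound on the density complete the proof.
\end{proof}

\begin{lemma}[Accuracy of the pilot]\label{lem:pilot}
Consider the white design and the running protocol. There are constants $K_0,N_0$ such that, for $N\ge N_0$, the parameter $\theta_\star$ satisfies \eqref{eq:constraint} with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
Write $J=J_N$, and let $\mathsf L$ denote a factor of the form $(\log N)^K$. Note that $2^{-sJ}\lesssim N^{-\alpha/2}$ and $2^{Jp}/N\le N^{-\alpha}$. The kernel $P_j(c,z)$ is bounded by $K2^{jp}$, and it vanishes unless $c$ and $z$ lie in the same cube of level $j$. Consequently
\begin{equation}\label{eq:kernel}
|W_q|\le\mathsf L\,2^{Jp},\qquad\int W_q(c;z)^2\,dz\le\mathsf L\,2^{Jp}.
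\end{equation}
Since $P_j$ reproduces polynomials on each cube, we also have $\|\phi-P_j\phi\|_\infty\lesssim2^{-js}\|\phi\|_{C^s}$. So $\phi=\sum_jQ_j\phi$ uniformly, with $\|Q_j\phi\|_\infty\lesssim2^{-js}\|\phi\|_{C^s}$.

\emph{Bias.} Put $\bar H_k(c)=\int W_q(c;z)G_{\theta_\star,k}(z)\,dz$. Each entry of $G_{\theta_\star,k}$ is a sum of boundedly many products $\prod_i\phi_i(z_i)$ with $\|\phi_i\|_{C^s}\lesssim1$. Expanding each factor gives
\[
\sup_c|\bar H_k(c)-H_{\theta_\star,k}(c)|\lesssim\sum_{j_1+\dots+j_q>J}2^{-s(j_1+\dots+j_q)}\le\mathsf L\,N^{-\alpha/2}.
\]

\emph{Fluctuation.} Take $h=\lceil K\log N\rceil>2n$ with $K$ large. Replace $y_t$ in $\check H_k$ by $y_t'=L_t^hg_{\theta_\star}+\xi_t\one\{|\xi_t|\le h\}$, where $L_t^h$ is the truncation from the proof of Lemma~\ref{lem:isometry}. With probability at least $1-N^{-2}$ no noise term is removed, and then $\check H_k$ changes by at most $\mathsf L\,2^{Jp}r^h\le1/N$.

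Fix $c$. The new summands $W_q(c;w_{t,k})y_t'u_{t-k-1}^\top$ have mean $\bar H_k(c)$, because the inputs are white and independent of the contexts and the noise. They are independent within each residue class modulo $h$. By \eqref{eq:kernel}, their entries have absolute value and variance at most $\mathsf L\,2^{Jp}$. Apply Bernstein's inequality in each class. Outside an event of probability $N^{-3}$, the average of the summands differs from $\bar H_k(c)$ by at most
\[
\mathsf L\Big(\sqrt{2^{Jp}/N}+2^{Jp}/N\Big)\le\mathsf L\,N^{-\alpha/2}.
\]
As a function of $c$, this difference is a polynomial of bounded degree on each cube of level $J$. Its supremum is therefore at most a constant times its maximum over $K2^{Jp}\le KN$ fixed interpolation points. A union bound over these points and over $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Proposition~\ref{prop:minimax}]
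For (i), integrate the tail bound of Proposition~\ref{prop:ls}(i).

For (ii), we may assume $N\ge N_0$, since the loss of $\tilde\theta$ is bounded. Work on the events of Lemma~\ref{lem:pilot} and of Lemma~\ref{lem:prediction} with $\delta=1/N$, so that $\epsilon^2\lesssim d(\log N)^2/N$. There $\theta_\star$ is feasible, which implies $\Rh(\tilde\theta)\le\Rh(\theta_\star)$. Each entry $h$ of $G_{\tilde\theta,k}-G_{\theta_\star,k}$ with $k\le2n-1$ thus satisfies $\|h\|_2\lesssim\epsilon$ and $\|h^\circ\|_\infty\le2\tau_N$. By the first inequality in \eqref{eq:diag} and $q\le2n$,
\[
\|h^\circ\|_2^2\lesssim\tau_N^2\min\{1,\epsilon/\tau_N\}^{2/q}\le\min\big\{\tau_N^2,\ \tau_N^{2-1/n}\epsilon^{1/n}\big\}\lesssim\varrho(N,d)(\log N)^K .
\]
Proposition~\ref{prop:lags} extends the bound to all lags. The complementary event contributes $O(1/N)$ to the risk, and $1/N\le\varrho(N,d)$.
\end{proof}

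\subsection{Proof of the Lower Bounds}\label{app:lower}

We allow the estimator to see the whole process $(c_t,u_t)$. With independent Gaussian noise, the Kullback--Leibler divergence between two parameter values is
\begin{equation}\label{eq:kl}
\mathrm{KL}(\theta,\theta')=\frac N{2\sigma^2}\,\E|L_0(g_\theta-g_{\theta'})|^2 .
\end{equation}
In the white design the expectation equals $\sum_k\|g_{\theta,k}-g_{\theta',k}\|_2^2$. We use two standard tools \cite[Chapter 2]{tsybakov}, in which distance refers to the $\MOE$ metric.
\begin{itemize}
\item \textbf{Assouad.} Suppose that hypotheses are indexed by $\{0,1\}^m$, that neighbors have divergence at most $1/2$, and that squared distances are at least $\eta$ times Hamming distances. Then the minimax risk is at least $m\eta/16$.
\item \textbf{Fano.} Suppose that $Q$ hypotheses have pairwise divergences at most $\mathcal D$ and pairwise squared distances at least $\eta$. Then the minimax risk is at least $\frac\eta4\big(1-\frac{\mathcal D+\log2}{\log Q}\big)$.
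\end{itemize}

\begin{proof}[Proof of the converse in Proposition~\ref{prop:analytic}]
Parameterize the segment affinely as $\theta(v)$, $v\in[0,1]$. By Lemma~\ref{lem:analytic} for the frozen protocol, $v\mapsto H_{\theta(v)}$ is continuously differentiable in the $\MOE$ norm. It is not constant, so its derivative is nonzero at some $v_0\in(0,1)$. The map $v\mapsto g_{\theta(v)}$ is Lipschitz into $X$. Compare $v_0$ with $v_0+a\sigma/\sqrt N$. For a small fixed $a>0$, the divergence is at most $1/2$ by \eqref{eq:envelope} and \eqref{eq:kl}. For large $N$, the squared distance is at least a positive constant times $\sigma^2/N$. Apply Assouad's bound with $m=1$.
\end{proof}

The remaining constructions take $\Theta=[0,1]^d$ with the maximum norm, and use only the first input and the first output. Fix smooth functions $\psi_0,\psi_1:\R^p\to[0,1]$. The function $\psi_0$ is nonzero and supported in $(0,1)^p$. The function $\psi_1$ equals $1$ on $[0,1]^p$ and is supported in $[-1,2]^p$. For $w\le1$, the rescaling $f\mapsto w^sf(\cdot/w)$ does not increase the $C^s(\R^p)$ norm.

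\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:minimax}(i)]
Let $d'=d-1$, $b=\lceil s\rceil+1$, and $a=a_1d^{-b-1}$ for a small constant $a_1>0$. For $\theta=(v,\vartheta_1,\dots,\vartheta_{d'})$, set $A=B=C=0$ and
\[
D_\theta(c)=av^b\sum_{i=1}^{d'}\cos\big(2\pi(i+\vartheta_i)c^{(1)}/v\big),
\]
where $c^{(1)}$ is the first coordinate of $c$, and $D_\theta=0$ at $v=0$. Since $b\ge2$, the gradient in $\theta$ has $\ell^1$ norm $\lesssim ad^2$. The derivatives in $c$ of order at most $b$ are bounded by $ad(2\pi d)^b$. So the adapter is $s$-regular, and it does not depend on $N$.

Let $m\ge256$ be the least integer with $Na^2m^{-2b}\le\sigma^2(\log m)/16$. If $N\ge(Kd)^K$ with $K$ large, then $Na^2\ge\sigma^2\sqrt N$, whence $m^{2b+1}\ge\sqrt N$. It follows that $m>256$ and $\log m\gtrsim\log N$. Minimality of $m$ then gives $a^2m^{-2b}\gtrsim(\log N)/N$.

Take $v=1/m$ and $\vartheta_i=j_i/m$ with $\mathbf j\in\{1,\dots,m\}^{d'}$. Distinct pairs $(i,j_i)$ give distinct integer frequencies $im+j_i$. The squared distance between two hypotheses is therefore $a^2m^{-2b}$ times their Hamming distance. A Hamming ball of radius $d'/2$ has at most $2^{d'}m^{d'/2}$ points. A greedy choice thus gives $Q\ge m^{d'/4}\ge4$ hypotheses at Hamming distance at least $d'/2$ from each other. Their divergences are at most $d'(\log m)/32\le(\log Q)/8$. By Fano's bound, the risk is $\gtrsim d'a^2m^{-2b}\gtrsim d(\log N)/N$.
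\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:minimax}(ii)]
Set
\[
l=\big\lfloor\min\{d^{1/p},N^{1/(2s+p)}\}\big\rfloor,\qquad m=l^p\le d,\qquad w=\big(lN^{-1/(2s+p)}\big)^{1/(2n)}\le1 .
\]
Index $m$ of the weights by $i\in\{0,\dots,l-1\}^p$ and ignore the others. Use the cyclic system \eqref{eq:cyclic} with
\[
\psi(c)=aw^s\psi_1(c/w),\qquad\chi_\theta(c)=a(w/l)^s\sum_i\theta_i\,\psi_0(lc/w-i).
\]
The small bumps have disjoint supports, and $\|A\|\le a$. For a small constant $a\le\min\{\rho,1/2\}$, the adapter is $s$-regular.

Let $\theta,\theta'\in\{0,1\}^m$ be neighbors. Then $\|\chi_\theta-\chi_{\theta'}\|_2^2=a^2\|\psi_0\|_2^2(w/l)^{2s+p}$, and $\|\psi\|_2^2\le2^pa^2w^{2s+p}$. The running kernels differ only at the lags $k=n-1+jn$ with $j\ge1$. There $G_k$ has $j$ factors $\chi$ and at least $2n-1$ factors $\psi$. All factors are bounded by $1/2$ and depend on separate variables. Telescoping over the factors $\chi$ gives
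\[
\|G_{\theta,k}-G_{\theta',k}\|_2\le j\,2^{1-j}\,\|\chi_\theta-\chi_{\theta'}\|_2\,\|\psi\|_2^{2n-1}.
\]
By \eqref{eq:kl} and the choice of $w$,
\[
\mathrm{KL}(\theta,\theta')\le Ka^{4n}N\,w^{2n(2s+p)}\,l^{-(2s+p)}=Ka^{4n},
\]
with $K$ independent of $a$. Fix $a$ so that this is at most $1/2$.

On the other hand, $H_{\theta,2n-1}=\psi^{2n-1}\chi_\theta$, and $\psi=aw^s$ on the support of $\chi_\theta$. Squared distances are therefore at least $\eta$ times Hamming distances, with $\eta\asymp w^{2s(2n-1)}(w/l)^{2s+p}$. Assouad's bound gives a risk of at least
\[
m\eta/16\asymp w^{4ns+p}\,l^{-2s}=m^{1/(2n)}N^{-\gamma}.
\]
Finally, $m\ge2^{-p}\min\{d,N^{1-\alpha}\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}(iii)]
For $0\le i\le2n-1$, put $x_i=i/(2n)$ and $\pi_i=2^{2-2n}\binom{2n-1}i$. The $\pi_i$ with even index sum to $1$, as do those with odd index. Hence $m_j=\sum_i(-1)^{i+1}\pi_ix_i^j$ satisfies $|m_j|\le1$. It is a multiple of a finite difference of order $2n-1$ of $x^j$. So $m_j=0$ for $j\le2n-2$, and $m_{2n-1}\ne0$.

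Let $\theta=(v,\vartheta)$ and $\psi(c)=av\,\psi_0(c/v^{1/s})$, with $\psi=0$ at $v=0$. The derivative of $\psi$ in $v$ is $a\big(\psi_0(z)-s^{-1}\langle z,\nabla\psi_0(z)\rangle\big)$ at $z=c/v^{1/s}$, which is bounded by $Ka$. For $\vartheta\in\{0,1\}$, set $D=0$ and
\[
A=\tfrac\rho2I+\psi\operatorname{diag}(x_{2i+\vartheta})_{i=0}^{n-1},\qquad B=\psi\,(1,\dots,1)^\top,\qquad C=(\pi_{2i+\vartheta})_{i=0}^{n-1},
\]
and extend affinely to $\vartheta\in[0,1]$. For a small constant $a\le\rho/4$, this adapter is $s$-regular. It does not depend on $N$.

Compare $\vartheta=1$ with $\vartheta=0$ at $v=w^s$, where $w=N^{-1/(2n(2s+p))}$. Expanding the product of the recurrence matrices shows that the running kernels differ by
\[
\Delta_k(z_0,\dots,z_k)=\psi(z_k)\sum_{S\subset\{0,\dots,k-1\}}(\rho/2)^{k-|S|}\,m_{|S|}\prod_{i\in S}\psi(z_i).
\]
Only sets with $|S|\ge2n-1$ contribute. With $\zeta=\|\psi\|_2\le aw^{s+p/2}\le\rho/4$, we get
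\[
\|\Delta_k\|_2\le\zeta\sum_{j\ge2n-1}\binom kj(\rho/2)^{k-j}\zeta^j\le\zeta\,(4\zeta/\rho)^{2n-1}(3\rho/4)^k .
\]
The divergence is thus at most $KN\zeta^{4n}\le Ka^{4n}$, which is below $1/2$ for small $a$. The frozen parameters at lag $2n-1$ differ by $m_{2n-1}\psi^{2n}$, whose squared $L^2$ norm is $\asymp w^{4ns+p}=N^{-\gamma}$. Assouad's bound with two hypotheses completes the proof.
\end{proof}

\end{document}
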